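# Parallel Belief Contraction via Transitive Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the AGM theory, two "supplementary" postulates characterise those partial meet contractions that are guided by a transitive relation. Partial meet contraction was extended to "parallel" (or "package") change, the simultaneous removal of a set of sentences, over thirty years ago, but this theorem has lacked a parallel counterpart. We supply one, for deductively closed belief sets in classical logic. For finite packages, in a language of any size, transitive relationality is characterised by two postulates that jointly reduce to the AGM ones on singletons. It can be tested on four contraction outcomes at a time but, once the belief set excludes three worlds, not on three. We also characterise the maximising subclass and, by means of infinitary postulates, the case of infinite packages. Finally, for finite languages, we determine when a transitively relational operator can be obtained by intersecting serial AGM contractions by members of the package, as in Chandler & Booth's TeamQueue approach. This is possible exactly when the prior ordering avoids a certain four-world pattern, and the operator is then unique.

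## 1 Introduction

The theory of belief contraction due to Alchourrón, Gärdenfors & Makinson [1985] (AGM) has two layers. Six basic postulates characterise *partial meet* contraction. Here the agent selects some of the *remainders*, the maximal subsets of her beliefs that fail to entail the input, and keeps what they have in common. Two supplementary postulates then characterise the *transitively relational* case, in which she selects the remainders that are best according to a single transitive relation. It is this second layer that gives us plausibility orderings.

For *parallel* contraction, in which all members of a set of sentences are removed at once, the first layer was built by Hansson [1989] and Fuhrmann & Hansson [1994]. As for the second, Fuhrmann & Hansson put forward two tentative postulates, without a representation theorem. To the best of our knowledge, no such theorem has been given since.

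Later work has concerned other classes of operators. Fermé & Reis [2012] constructed parallel partial meet contractions from systems of spheres, and these were axiomatised by Reis, Peppas & Fermé [2016]. However, Reis, Fermé & Peppas [2016] showed that this class differs from the transitively relational one, and that no sphere-based construction generates the whole of the latter. Spohn [2010] and Chandler & Booth [2025] instead obtain the posterior belief set by intersecting the results of *serial* (single-sentence) contractions. Chandler & Booth point out that Fuhrmann & Hansson's postulates do not appear to have the AGM ones as special cases, and they propose a pair that does. As we shall see, that pair does not fit partial meet contraction either.

This article builds the second layer, for deductively closed belief sets in classical logic. Its main result, Theorem 1, characterises transitively relational contraction by finite sets of sentences, with no restriction on the size of the language. The two postulates involved meet Chandler & Booth's requirement of specialising to those of AGM. We also determine, for finite languages, how far transitive relationality can be reconciled with the reduction of parallel to serial contraction on which their approach rests.

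We proceed as follows. Section 2 recalls the serial case. Section 3 reviews parallel partial meet contraction and shows why the existing candidates for supplementary postulates will not do. Section 4 introduces our postulates and gives the characterisation, its optimality and a version for infinite sets of sentences. Section 5 concerns the reduction to serial contraction, and Section 6 lists some open questions. Proofs are collected in the appendix.

## 2 Serial belief contraction

Let $L$ be a propositional language over any set of atoms, and let $\mathrm{Cn}$ be classical consequence. We write $W$ for the set of worlds and $[\![A]\!]$ for the set of models of a sentence, or set of sentences, $A$. A *TPO* is a total preorder, and $\min(\preccurlyeq,U)$ is the set of $\preccurlyeq$-least members of $U$.

Our concern is with single-step change, so we fix a deductively closed *belief set* $K$. Let $V=W\setminus[\![K]\!]$ be the set of worlds that it excludes. For finite $F\subseteq V$, let $K_F$ consist of those members of $K$ that are true throughout $F$. Then $[\![K_F]\!]=[\![K]\!]\cup F$, so that $K_F\subseteq K_G$ iff $G\subseteq F$.

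The supplementary postulates for a serial contraction operator $\div$ are:

> **(K7$^\div$)** $(K\div A)\cap(K\div B)\subseteq K\div(A\wedge B)$
>
> **(K8$^\div$)** If $A\notin K\div(A\wedge B)$, then $K\div(A\wedge B)\subseteq K\div A$

AGM proved that three conditions on a serial partial meet operator are equivalent: (i) it satisfies these postulates, (ii) it is transitively relational, and (iii) it satisfies *factoring*, according to which $K\div(A\wedge B)$ is always $K\div A$, $K\div B$ or their intersection. We call such operators *AGM operators*. The notions of partial meet and transitive relationality used here are the singleton cases of Definition 1 below.

## 3 Background on parallel belief contraction

A *package* is a non-empty set of non-tautologous sentences. (Contraction by a set containing a tautology conventionally leaves $K$ unchanged, so we set this case aside.) **Packages are finite, except in Subsection 4.4.** A parallel contraction operator $\oslash$ assigns a set of sentences $K\oslash S$ to each package $S$.

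The set $K\perp S$ of *remainders* of $S$ consists of the maximal $X\subseteq K$ such that $\mathrm{Cn}(X)\cap S=\varnothing$. Remainders are deductively closed, and any subset of $K$ that entails no member of $S$ extends to one.

**Definition 1.** $\oslash$ is a *partial meet* operator iff $K\oslash S=\bigcap\gamma(K\perp S)$ for some function $\gamma$ that selects a non-empty subset of each set $K\perp S$. It is *transitively relational* iff $\gamma$ can be chosen so that, for some transitive relation $\preccurlyeq$ on the set of all remainders,
$$\gamma(K\perp S)=\{X\in K\perp S\mid X\preccurlyeq Y\text{ for all }Y\in K\perp S\}.$$
It is *maximising* iff, in addition, $\preccurlyeq$ can be chosen so that $Y\subsetneq X$ implies $X\prec Y$.

The last condition, familiar from base contraction [Hansson 1999], says that retaining more is always strictly better.

Fuhrmann & Hansson [1994] showed that the partial meet operators are those that satisfy:

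> **(Inc)** $K\oslash S\subseteq K$
>
> **(Suc)** $\mathrm{Cn}(K\oslash S)\cap S=\varnothing$
>
> **(Uni)** If the same subsets of $K$ entail a member of $S$ as entail a member of $T$, then $K\oslash S=K\oslash T$
>
> **(Rel)** If $B\in K\setminus(K\oslash S)$, then there is an $X$ with $K\oslash S\subseteq X\subseteq K$ such that $X\cup\{B\}$ entails a member of $S$ but $X$ does not

This holds whether or not infinite packages are admitted: one lets $\gamma$ select the remainders that include $K\oslash S$.

Remainders also have a semantic description (see [Reis & Fermé 2012]). Call the sets $[\![\neg A]\!]$, for $A\in S\cap K$, the *edges* of $S$, and call a subset of $V$ that meets every edge a *transversal*. If a deductively closed $X\subseteq K$ is disjoint from $S$, then picking a model of $X$ in each edge yields a finite transversal $F$ with $X\subseteq K_F$. Hence
$$K\perp S=\{K_F\mid F\text{ is a }\subseteq\text{-minimal transversal for }S\}.\tag{1}$$

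The parallel case presents two difficulties, both of which arise with just two atoms.

**Example 1.** I believe that the pump works ($p$) and that the valve does ($q$), so that $K=\mathrm{Cn}(p\wedge q)$. One remainder of $\{p\}$ is $\mathrm{Cn}(q)$. The remainders of $\{p,q,p\leftrightarrow q\}$ are $\mathrm{Cn}(p\vee q)$, $\mathrm{Cn}(p\to q)$ and $\mathrm{Cn}(q\to p)$.

First, remainders can be nested, as $\mathrm{Cn}(p\to q)$ and $\mathrm{Cn}(q)$ are. No contraction ever asks me to choose between these two. Second, the outcome need not reveal my selection. Any two remainders of $\{p,q,p\leftrightarrow q\}$ have the same intersection, namely $\mathrm{Cn}(\varnothing)$.

Fuhrmann & Hansson's tentative supplementary postulates were:

> **(FH7)** If $S\cap T\neq\varnothing$, then $(K\oslash S)\cap(K\oslash T)\subseteq K\oslash(S\cap T)$
>
> **(FH8)** If $S\cap(K\oslash T)=\varnothing$, then $K\oslash T\subseteq K\oslash(S\cup T)$

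Chandler & Booth [2025] proved the following to be sound for the "intersective" approach, on which $K\oslash S=\bigcap_{A\in S}K\div A$ for an AGM operator $\div$:

> **(K7$^\oslash$)** $(K\oslash S)\cap(K\oslash T)\subseteq K\oslash\{\bigwedge(S\cup T)\}$
>
> **(K8$^\oslash$)** If $S\cap(K\oslash\{\bigwedge(S\cup T)\})=\varnothing$, then $K\oslash\{\bigwedge(S\cup T)\}\subseteq K\oslash S$

None of the four can figure in the theorem that we are after.

**Proposition 1.** *Let $|V|\geq3$. (a) Every partial meet operator violates both (FH7) and (K7$^\oslash$). (b) Each of (FH8) and (K8$^\oslash$) is violated by some transitively relational operator.*

## 4 Transitively relational parallel contraction

### 4.1 The postulates

In the serial postulates, the role of $A\wedge B$ is to leave the agent a choice between giving up $A$ and giving up $B$. For packages, this role is played by
$$S\wedge T=\{A\wedge B\mid A\in S,\ B\in T\}.$$
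Indeed, a deductively closed set is disjoint from $S\wedge T$ iff it is disjoint from $S$ or disjoint from $T$. So $K\perp(S\wedge T)$ consists of the $\subseteq$-maximal members of $(K\perp S)\cup(K\perp T)$.

**Definition 2.** $S$ and $T$ are *rivals*, written $S\parallel T$, iff no remainder of one is properly included in a remainder of the other. Equivalently, $K\perp(S\wedge T)=(K\perp S)\cup(K\perp T)$.

Like the antecedent of (Uni), rivalry is a logical matter that does not depend on $\oslash$. Any two singletons of non-tautologous beliefs are rivals, which is why the notion is not needed in the serial theory.

Now say that $S$ is *live against* $T$, written $S\lhd T$, iff
$$K\oslash(S\wedge T)\neq K\oslash T.$$
In other words, permission to give up $S$ in place of $T$ makes a difference to the outcome. Our postulates are:

> **(R7)** If $S\parallel T$, then $(K\oslash S)\cap(K\oslash T)\subseteq K\oslash(S\wedge T)$
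>
> **(R8)** Let $2\leq n\leq4$ and $S_1\parallel S_2\parallel\dots\parallel S_n\parallel S_1$. If $S_1\lhd S_2\lhd\dots\lhd S_n$, then $K\oslash(S_1\wedge S_n)\subseteq K\oslash S_1$

For $n=2$, (R8) says that, if giving up $S_1$ is a live option, then the agent incurs all the losses that it involves. The other two cases allow liveness to be established through one or two intermediaries.

**Proposition 2.** *Let $\oslash$ be a partial meet operator.*

*(a) (R7) and the case $n=2$ of (R8) are jointly equivalent to:*

> **(RF)** If $S\parallel T$, then $K\oslash(S\wedge T)$ is $K\oslash S$, $K\oslash T$ or their intersection

*(b) When restricted to singletons, (R7) and (R8) are jointly equivalent to (K7$^\div$) and (K8$^\div$), where $K\div A=K\oslash\{A\}$.*

The restriction to rivals cannot be dropped.

**Example 2.** In Example 1, suppose that I rank all remainders equally. Let $S=\{p,q\}$ and $T=\{q\to p\}$. Then $K\oslash S=\mathrm{Cn}(\varnothing)$ and $K\oslash T=\mathrm{Cn}(q)$, but $K\oslash(S\wedge T)=\mathrm{Cn}(p\to q)$. The remainder $\mathrm{Cn}(p\vee q)$ of $S$ has been displaced by the larger remainder $\mathrm{Cn}(q)$ of $T$.

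### 4.2 Characterisation

Our main result is the following.

**Theorem 1.** *An operator on finite packages is transitively relational iff it satisfies (Inc), (Suc), (Uni), (Rel), (R7) and (R8). The relation can then be taken to be a TPO.*

(R8) is a relative of the congruence conditions of revealed preference theory [Richter 1966] and of the loop and acyclicity postulates for revision [Lehmann *et al.* 2001; Delgrande *et al.* 2018]. Those conditions concern chains of every length. Here length four is enough, because two remainders can compete whenever they are not nested, and the incomparability graph of a partial order has no chordless cycle of length five or more [Gallai 1967].

In an infinite language there is a further obstacle, since a finite package cannot generally single out a given pair of remainders. We therefore first order families of remainders, and then recover an ordering of their members by a compactness argument.

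It is natural to ask what happens if we do drop the restriction to rivals. Let (R7$^+$) and (R8$^+$) be the resulting postulates, with (R8$^+$) imposed only for $n\leq3$.

**Theorem 2.** *An operator on finite packages is maximising iff it satisfies (Inc), (Suc), (Uni), (Rel), (R7$^+$) and (R8$^+$).*

### 4.3 Further properties

Each instance of the postulates in Sections 2 and 3 constrains at most three contraction outcomes. One might hope to replace (R8) by something equally simple. To make this precise, call an operator *$n$-locally transitively relational* iff, on any $n$ packages, it agrees with some transitively relational operator on $K$. Such an operator satisfies every sound postulate whose instances each constrain at most $n$ outcomes, whatever logical side conditions the postulate may have.

**Theorem 3.** *For operators on finite packages:*

*(a) Every 4-locally transitively relational operator is transitively relational.*

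*(b) If $|V|\geq3$, then some 3-locally transitively relational operator is not transitively relational, although it satisfies (R7), as well as (R8) for $n\leq3$.*

So no collection of postulates of the size previously considered, even an infinite one, could have sufficed.

**Example 3.** In Example 1, suppose that I favour $\mathrm{Cn}(q)$ over $\mathrm{Cn}(p)$, the latter over $\mathrm{Cn}(p\to q)$, this over $\mathrm{Cn}(q\to p)$, and this in turn over $\mathrm{Cn}(q)$. I favour all four over the other remainders. My preferences are cyclic. But no remainder set contains more than two of the four, so it takes four contractions to expose the cycle.

### 4.4 Infinite packages

Fuhrmann & Hansson also allow packages to be infinite. To cover this case, we extend factoring to arbitrary families, in the style of Chandler & Booth's $n$-ary factoring property, and add a limit assumption:

> **(RF$^\infty$)** If $K\perp S=\bigcup_{i\in I}K\perp S_i$, then $K\oslash S=\bigcap_{i\in J}K\oslash S_i$ for some non-empty $J\subseteq I$
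>
> **(Lim)** For each $S$, there is an $X\in K\perp S$ such that $K\oslash T\subseteq X$ whenever $X\in K\perp T\subseteq K\perp S$

An instance of either principle may involve infinitely many outcomes. Some principle of this kind is unavoidable.

**Theorem 4.** *Let packages be of arbitrary cardinality.*

*(a) An operator is transitively relational iff it satisfies (Inc), (Suc), (Uni), (Rel), (R8), (RF$^\infty$) and (Lim).*

*(b) If $V$ is infinite, then some operator is $n$-locally transitively relational for every finite $n$ without being transitively relational.*

## 5 The connection to TeamQueue contraction

In this section, $L$ has finitely many atoms. An AGM operator $\div$ is then given by a TPO on $V$ [Grove 1988]. We write $V_1,V_2,\dots$ for its indifference classes, from most to least plausible, and set $r(x)=j$ for $x\in V_j$. Writing $\min E$ for the set of lowest-ranked members of $E$, we have $K\div A=K_{\min[\![\neg A]\!]}$ for non-tautologous $A\in K$.

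Chandler & Booth [2025], extending [Booth & Chandler 2019], define parallel contraction by applying a "TeamQueue" aggregator to the TPOs that result from serial contraction by the members of the package. The lowest class of the output is the union of the lowest classes of some of the inputs. So every TeamQueue parallel contraction operator satisfies:

> **(Red)** For each $S$, there is a non-empty $S'\subseteq S$ such that $K\oslash S=\bigcap_{A\in S'}K\div A$

The intersective approach always takes $S'=S$. It validates (K7$^\oslash$), and so, by Proposition 1, is not a form of partial meet contraction when $|V|\geq 3$. But (Red) itself is compatible with partial meet contraction, as the operators of Fermé & Reis [2012] show. Those particular operators need not be transitively relational [Reis, Fermé & Peppas 2016]. Could a better choice of $S'$ secure this?

**Theorem 5.** *Let $L$ have finitely many atoms and let $\div$ be an AGM operator on $K$. The following are equivalent:*

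*(i) Some transitively relational operator satisfies (Red).*

*(ii) There are no four distinct worlds $a,b,x,y\in V$ with $r(a)<r(b)\leq r(x)=r(y)$.*

*(iii) $|V_2|\leq2$, and $|V_j|\leq1$ for all $j\geq3$.*

*When these conditions hold, the operator in (i) is unique.*

Condition (iii) is very restrictive. If there are two atoms whose truth values make no difference to the plausibility of any world, then every indifference class has at least four members. Hence:

**Corollary 1.** *In the setting of Theorem 5, suppose that there are two such atoms and that the worlds in $V$ are not all equally plausible. Then no TeamQueue parallel contraction operator based on $\div$ is transitively relational on $K$.*

One half of the intersective approach can nevertheless always be retained: nothing need be lost that would survive each of the serial contractions. (For earlier sphere-based constructions of transitively relational operators, see [Reis, Fermé & Peppas 2016].)

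**Proposition 3.** *Let $L$ have finitely many atoms. Every AGM operator $\div$ extends to a maximising operator $\oslash$ such that $\bigcap_{A\in S}K\div A\subseteq K\oslash S$ for all $S$.*

## 6 Concluding comments

The AGM characterisation of transitive relationality carries over to finite packages, once conjunction is taken memberwise, comparisons are confined to rivals, and the eighth postulate is extended to chains of up to four packages. What does not carry over is the harmony between orderings of remainders and orderings of worlds. By Theorem 5, an agent whose ordering of worlds has more than a few ties beyond $V_1$ must choose between selecting remainders transitively and reducing parallel to serial contraction in the manner of (Red).

Several questions remain open. We have not characterised the operators that are relational without being transitively so, nor extended Theorem 5 to infinite languages. Our results also concern single-step change only. An iterated theory would have to say how the ordering of remainders is itself changed by contraction. Since Theorem 1 delivers a TPO, order aggregation may again be of use, applied this time to remainders.

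## References

Alchourrón, C. E., Gärdenfors, P. & Makinson, D. (1985). On the logic of theory change: Partial meet contraction and revision functions. *Journal of Symbolic Logic* 50, 510–530.

Booth, R. & Chandler, J. (2019). From iterated revision to iterated contraction: Extending the Harper Identity. *Artificial Intelligence* 277.

Chandler, J. & Booth, R. (2025). Parallel belief contraction via order aggregation. In *Proceedings of IJCAI-25*. arXiv:2501.13295.

Delgrande, J. P., Peppas, P. & Woltran, S. (2018). General belief revision. *Journal of the ACM* 65(5).

Fermé, E. & Reis, M. D. L. (2012). System of spheres-based multiple contractions. *Journal of Philosophical Logic* 41, 29–52.

Fuhrmann, A. & Hansson, S. O. (1994). A survey of multiple contractions. *Journal of Logic, Language and Information* 3, 39–75.

Gallai, T. (1967). Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae* 18, 25–66.

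Grove, A. (1988). Two modellings for theory change. *Journal of Philosophical Logic* 17, 157–170.

Hansson, S. O. (1989). New operators for theory change. *Theoria* 55, 114–132.

Hansson, S. O. (1999). *A Textbook of Belief Dynamics*. Kluwer.

Lehmann, D., Magidor, M. & Schlechta, K. (2001). Distance semantics for belief revision. *Journal of Symbolic Logic* 66, 295–317.

Reis, M. D. L. & Fermé, E. (2012). Possible worlds semantics for partial meet multiple contraction. *Journal of Philosophical Logic* 41, 7–28.

Reis, M. D. L., Fermé, E. & Peppas, P. (2016). Construction of system of spheres-based transitively relational partial meet multiple contractions: An impossibility result. *Artificial Intelligence* 233. Extended abstract in *Proceedings of IJCAI-17*, 5045–5049.

Reis, M. D. L., Peppas, P. & Fermé, E. (2016). Two axiomatic characterizations for the system of spheres-based (and the epistemic entrenchment-based) multiple contractions. *Annals of Mathematics and Artificial Intelligence* 78, 181–203.

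Richter, M. K. (1966). Revealed preference theory. *Econometrica* 34, 635–645.

Spohn, W. (2010). Multiple contraction revisited. In M. Suárez *et al.* (eds), *EPSA Epistemology and Methodology of Science*, 279–288. Springer.

## Appendix: proofs

For a partial meet operator, $K\oslash S$ depends only on $K\perp S$. We use this without comment.

### Preliminaries

A *partition* $\Pi$ is a finite partition of $W$ into non-empty *cells* of the form $[\![C]\!]$. A *$\Pi$-sentence* is one whose truth value is constant on each cell, and a *$\Pi$-package* is a package of these. Let $V_\Pi$ be the set of cells included in $V$, and let $\Sigma_\Pi$ be the set of non-empty subsets of $V_\Pi$, ordered by inclusion.

Each world in $V$ falsifies a member of $K$, and distinct worlds disagree on some sentence. So any finitely many worlds in $V$ lie in distinct members of $V_\Pi$, once $\Pi$ is fine enough.

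For $\sigma\in\Sigma_\Pi$, choosing one sentence $C$ for each cell, define the package $S_\sigma$ and the *box* $\mathrm{Box}(\sigma)$ by
$$S_\sigma=\{\neg C\mid[\![C]\!]\in\sigma\},\qquad \mathrm{Box}(\sigma)=\{K_F\mid F\text{ consists of one world from each cell in }\sigma\}.$$
Call a finite package *proper* iff it meets $K$. Any other finite package has $K$ as its only remainder.

**Lemma 1.** *Let $\sigma,\tau\in\Sigma_\Pi$.*

*(a) The boxes of $\Pi$ are non-empty and pairwise disjoint, and $K\perp S_\sigma=\mathrm{Box}(\sigma)$. For each proper $\Pi$-package $S$, there is a unique antichain $\mathcal A_\Pi(S)\subseteq\Sigma_\Pi$ whose boxes have union $K\perp S$.*

*(b) If $\sigma$ and $\tau$ are incomparable, then $S_\sigma\parallel S_\tau$. If $\sigma\subsetneq\tau$, then $K\perp(S_\sigma\wedge S_\tau)=K\perp S_\sigma$.*

*(c) Let $\oslash$ be a partial meet operator, $B\in K$ a $\Pi$-sentence and $X\in\mathrm{Box}(\sigma)$. Then $B\in X$ iff $B$ is true throughout the cells in $\sigma$, iff $B\in K\oslash S_\sigma$. Consequently, $K\oslash S_\sigma\subseteq K\oslash S_\tau$ only if $\tau\subseteq\sigma$.*

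**Proof.** Regarding (a): $K_F$ determines $F$, which determines the cells that it meets. The edges of $S_\sigma$ are the cells in $\sigma$, so $K\perp S_\sigma=\mathrm{Box}(\sigma)$ by (1). The edges of $S$ are unions of members of $V_\Pi$. So its minimal transversals are obtained by taking a minimal set of cells that contains a cell from each edge, and picking one world in each. Let $\mathcal A_\Pi(S)$ consist of these sets of cells.

Regarding (b): Let $K_F\in\mathrm{Box}(\sigma)$ and $K_G\in\mathrm{Box}(\tau)$. If $F\subsetneq G$, then $\sigma\subsetneq\tau$, which gives the first claim. If $\sigma\subsetneq\tau$, then deleting from $G$ the worlds outside the cells in $\sigma$ shows that $K_G$ is properly included in a member of $\mathrm{Box}(\sigma)$. This gives the second.

Regarding (c): The first equivalence is immediate. The second follows, since $K\oslash S_\sigma$ is the intersection of a non-empty subset of $\mathrm{Box}(\sigma)$. Finally, if $[\![C]\!]\in\tau\setminus\sigma$, then $\neg C$ is in $K\oslash S_\sigma$ but not in $K\oslash S_\tau$. ∎

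**Lemma 2.** *Whether or not infinite packages are admitted, transitively relational operators satisfy (RF), (R7) and (R8), and maximising ones satisfy (R7$^+$) and (R8$^+$).*

**Proof.** Write $b(S)$ for $\gamma(K\perp S)$, and let $U=(K\perp S)\cup(K\perp T)$. Suppose that $S\parallel T$, or that $\preccurlyeq$ is maximising. Then
$$b(S\wedge T)=\{X\in U\mid X\preccurlyeq Y\text{ for all }Y\in U\}.\tag{2}$$
For rivals, this is the definition. In the maximising case, it holds because each member of $U$ outside $K\perp(S\wedge T)$ is properly included in, and so strictly worse than, a member of $K\perp(S\wedge T)$.

By (2) and transitivity, if $b(S\wedge T)$ meets $K\perp S$, then it meets it exactly in $b(S)$. The same goes for $T$. So $b(S\wedge T)$ is $b(S)$, $b(T)$ or their union. This gives (RF), (R7) and, in the maximising case, (R7$^+$).

If $S\lhd T$, then $b(S\wedge T)\neq b(T)$, and so $b(S)\subseteq b(S\wedge T)$. Hence $X\preccurlyeq Y$ for all $X\in b(S)$ and $Y\in K\perp T$. Now assume the antecedent of (R8) or, in the maximising case, of (R8$^+$). Each $b(S_i)$ is non-empty, so transitivity gives $X\preccurlyeq Y$ for all $X\in b(S_1)$ and $Y\in K\perp S_n$. By (2), $b(S_1)\subseteq b(S_1\wedge S_n)$. Therefore $K\oslash(S_1\wedge S_n)\subseteq K\oslash S_1$. ∎

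### Proof of Proposition 1

Take $\Pi$ with distinct cells $[\![C_1]\!],[\![C_2]\!],[\![C_3]\!]\in V_\Pi$. Let $B_i=\neg C_i$, and pick $w_i\in[\![C_i]\!]$.

Regarding (a): Let $A=B_1\wedge B_2\wedge B_3$ and $S_i=\{A,B_i\}$. Since $A$ entails $B_i$, we have $K\oslash S_i=K\oslash\{B_i\}$. By Lemma 1(c), this set contains $B_j$ for $j\neq i$. Applying (FH7) to the pairs $S_i,S_j$ with $i\neq j$ puts all three of $B_1,B_2,B_3$ in $K\oslash\{A\}$. So does applying (K7$^\oslash$) with $S=T=S_i$, for each $i$. Either way, (Suc) is contradicted.

Regarding (b): For (FH8), let all remainders be tied, and take $S=\{B_2\wedge B_3\}$ and $T=\{B_1\wedge B_2\}$. Then $K\oslash T$ is disjoint from $S$ and contains $B_3$. But $K_{\{w_1,w_3\}}$ is a remainder of $S\cup T$, so $B_3\notin K\oslash(S\cup T)$.

For (K8$^\oslash$), let $K_{\{w_1\}}\sim K_{\{w_2\}}\prec K_{\{w_3\}}$, with all other remainders tied above these. Take $S=T=\{B_1\wedge B_3,\ B_2\wedge B_3\}$. Then $K\oslash\{\bigwedge S\}=K_{\{w_1,w_2\}}$, which is disjoint from $S$ and contains $B_3$. But $K\oslash S=K_{\{w_3\}}$, which does not contain $B_3$. ∎

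### Proof of Proposition 2

Regarding (a): (RF) clearly entails both principles. Conversely, let $S\parallel T$, and suppose that $K\oslash(S\wedge T)$ is neither $K\oslash S$ nor $K\oslash T$. Then $S\lhd T$ and $T\lhd S$. By (R8), it is included in both sets, and so by (R7) it is their intersection.

Regarding (b): If $A,B\in K$ are non-tautologous, then all their remainders have the form $K_{\{w\}}$, so $\{A\}\parallel\{B\}$. If either sentence is a tautology or lies outside $K$, then factoring holds for any partial meet operator. So, by the argument for (a), the singleton instances of (R7) and (R8) yield factoring, and hence (K7$^\div$) and (K8$^\div$). Conversely, these two postulates make $\div$ transitively relational, and the proof of Lemma 2 applies to singletons, which are closed under $\wedge$. ∎

### Proof of Theorem 1

We need three further lemmas. In the first, the treatment of long cycles is the classical argument for incomparability graphs, and the final extension step is as in [Richter 1966].

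**Lemma 3.** *Let $P$ be a partially ordered set. Let $\to$ be a relation that holds only between incomparable elements, and holds in at least one direction between any two of these. Suppose that, for $n\in\{3,4\}$:*
$$\text{if }p_1\to\dots\to p_n\text{ and }p_1,p_n\text{ are incomparable, then }p_1\to p_n.\tag{3}$$
*Then some TPO on $P$ agrees with $\to$ on all incomparable pairs.*

**Proof.** Call an arrow *strict* iff its converse fails, and call a cycle $p_1\to\dots\to p_n\to p_1$ *bad* iff it contains a strict arrow. Assume for contradiction that there is a bad cycle, and take a shortest one. Clearly $n>2$. Rotating the cycle so that its last arrow is strict, we obtain $n\geq5$ from (3).

The $p_i$ are distinct, since a repetition would split the cycle into two shorter ones, one of them bad. Furthermore, non-consecutive $p_i$ and $p_j$ are comparable. For suppose not, and label them so that the arc from $p_i$ to $p_j$ contains a strict arrow. If $p_j\to p_i$, then this arrow closes that arc into a shorter bad cycle. Otherwise, $p_i\to p_j$ is strict and closes the other arc into a shorter bad cycle.

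So, with indices taken modulo $n$, $p_i$ is comparable with each of its non-neighbours $p_{i+2},\dots,p_{i-2}$. Consecutive members of this list are incomparable, so $p_i$ cannot lie between them. Hence $p_i$ is either *high*, lying above all its non-neighbours, or *low*, lying below them all. Non-neighbours are of opposite types. Since $n\geq5$, $p_i$ and $p_{i+1}$ share the non-neighbour $p_{i+3}$, and so are of the same type. Then all elements are of the same type, including the non-neighbours $p_1$ and $p_3$. Contradiction.

There being no bad cycle, strict arrows remain strict in the reflexive and transitive closure of $\to$. Extend the partial order on the equivalence classes of this preorder to a linear order. The resulting TPO preserves both arrows and strict arrows, as required. ∎

Let $\oslash$ be a partial meet operator. Call a family of packages $(S_p)_{p\in P}$, indexed by a partially ordered set, a *test family* iff, for all incomparable $p$ and $q$, we have $S_p\parallel S_q$ and neither of $K\oslash S_p$ and $K\oslash S_q$ includes the other. By Lemma 1, $(S_\sigma)_{\sigma\in\Sigma_\Pi}$ is a test family.

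For $\mathcal A=\{p_1,\dots,p_m\}$, write $k(\mathcal A)$ or $k(p_1,\dots,p_m)$ for $K\oslash(S_{p_1}\wedge\dots\wedge S_{p_m})$. Write $p\to q$ iff $p$ and $q$ are incomparable and $S_p\lhd S_q$.

**Lemma 4.** *Let $\oslash$ be a partial meet operator that satisfies (RF), and let $(S_p)_{p\in P}$ be a test family.*

*(a) For incomparable $p$ and $q$, we have $p\to q$ iff $k(p,q)\subseteq k(p)$. Moreover, $p\to q$ or $q\to p$.*

*(b) If a TPO $\preccurlyeq$ on $P$ agrees with $\to$ on incomparable pairs, then, for each finite non-empty antichain $\mathcal A$,*
$$k(\mathcal A)=\bigcap\{k(p)\mid p\in\min(\preccurlyeq,\mathcal A)\}.$$

*(c) If $\oslash$ satisfies (R8), then such a TPO exists.*

**Proof.** Regarding (a): By (RF), $k(p,q)$ is one of $k(p)$, $k(q)$ and $k(p)\cap k(q)$. These sets are distinct, and only the second fails to be included in $k(p)$. Both claims follow.

Regarding (b): We use induction on $|\mathcal A|$. The case $|\mathcal A|=1$ is trivial, and the case $|\mathcal A|=2$ follows from the three alternatives just listed.

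Let $|\mathcal A|\geq3$, and let $M$ be the intersection on the right. The packages $S_p$, for $p\in\mathcal A$, are pairwise rivals. So the remainder set of any conjunction of them is the union of their remainder sets, and any two such conjunctions are rivals.

Fix $p\in\min(\preccurlyeq,\mathcal A)$ and distinct $q,q'\in\mathcal A\setminus\{p\}$. Both $\mathcal A\setminus\{q\}$ and $\mathcal A\setminus\{q'\}$ contain $p$. By the inductive hypothesis, both $k(\mathcal A\setminus\{q\})$ and $k(\mathcal A\setminus\{q'\})$ therefore include $M$ and are included in $k(p)$. By (RF), $M\subseteq k(\mathcal A)\subseteq k(p)$. Since $p$ was an arbitrary member of $\min(\preccurlyeq,\mathcal A)$, we have $k(\mathcal A)=M$.

Regarding (c): By (a), (R8) yields (3). So Lemma 3 applies. ∎

The last lemma assembles orderings of boxes into an ordering of remainders. Its use of initial segments is in the spirit of [Grove 1988].

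**Lemma 5.** *Let $\oslash$ be a partial meet operator on finite packages. Suppose that, for each partition $\Pi$, there is a TPO $\preccurlyeq_\Pi$ on $\Sigma_\Pi$ such that, for all proper $\Pi$-packages $S$,*
$$K\oslash S=\bigcap\{K\oslash S_\sigma\mid\sigma\in\min(\preccurlyeq_\Pi,\mathcal A_\Pi(S))\}.\tag{4}$$
*Then $\oslash$ is transitively relational, by way of a TPO. If, in addition, $\sigma\subsetneq\tau$ always implies $\sigma\prec_\Pi\tau$, then $\oslash$ is maximising.*

**Proof.** We place $K$, if it is a remainder, strictly below all other remainders. This takes care of the packages that are not proper, so let all packages below be proper.

*Step 1: ordering the packages.* Any finitely many partitions have a common refinement. So there is an ultrafilter $\mathcal U$ on the set of partitions that contains, for each $\Pi$, the set of refinements of $\Pi$. For a $\Pi$-package $S$, let $\rho_\Pi(S)$ be the rank under $\preccurlyeq_\Pi$ of the least members of $\mathcal A_\Pi(S)$. Set
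$$S\sqsubseteq T\quad\text{iff}\quad\{\Pi\mid S,T\text{ are }\Pi\text{-packages and }\rho_\Pi(S)\leq\rho_\Pi(T)\}\in\mathcal U.$$
This is a TPO, and it has the following property:

> ($*$) If $K\perp S=\bigcup_{i=1}^mK\perp S_i$, then $S\sqsubseteq S_i$ for all $i$, the set $J=\{i\mid S_i\sqsubseteq S\}$ is non-empty, and $K\oslash S=\bigcap_{i\in J}K\oslash S_i$.

To see this, use the closure of $\mathcal U$ under finite intersections to choose $\Pi$ such that $S,S_1,\dots,S_m$ are $\Pi$-packages, ordered by $\rho_\Pi$ exactly as by $\sqsubseteq$. By Lemma 1(a), $\mathcal A_\Pi(S)=\bigcup_i\mathcal A_\Pi(S_i)$. So $\rho_\Pi(S)=\min_i\rho_\Pi(S_i)$, and the least members of $\mathcal A_\Pi(S)$ are those of the $\mathcal A_\Pi(S_i)$ with $i\in J$. Now apply (4).

In particular, if $K\perp T\subseteq K\perp S$, then $S\sqsubseteq T$.

*Step 2: ordering the remainders.* Let ${\downarrow}S=\{T\mid T\sqsubseteq S\}$. For each remainder $X\neq K$, let
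$$v(X)=\bigcup\{{\downarrow}S\mid X\in K\perp S\}.$$
These sets are initial segments of $\sqsubseteq$, and so are totally ordered by inclusion. Define a TPO by setting $X\preccurlyeq Y$ iff $v(X)\subseteq v(Y)$.

*Step 3: for each $\sigma\in\Sigma_\Pi$, some $X\in\mathrm{Box}(\sigma)$ has $v(X)={\downarrow}S_\sigma$.* Suppose not. Then each $X\in\mathrm{Box}(\sigma)$ is a remainder of some $T_X\sqsupset S_\sigma$. Take a refinement of $\Pi$ for which the members of $T_X$ are constant on cells, and let $\mathrm{Box}(\tau_X)$ be the box of this refinement that contains $X$. By Lemma 1(a), it is included in both $K\perp T_X$ and $\mathrm{Box}(\sigma)$. Hence $S_{\tau_X}\sqsupseteq T_X\sqsupset S_\sigma$.

Give $W$ its usual compact topology, in which the sets $[\![C]\!]$ are closed and open. Identify $\mathrm{Box}(\sigma)$ with the product of the cells in $\sigma$, which is compact. Each $\mathrm{Box}(\tau_X)$ is a product of subcells, and so is open in it. Thus finitely many of these boxes have union $\mathrm{Box}(\sigma)$. By ($*$), one of them has $S_{\tau_X}\sqsubseteq S_\sigma$. Contradiction.

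*Step 4: $\preccurlyeq$ generates $\oslash$.* Fix $S$ and $B\in K$. Choose $\Pi$ such that $B$ and the members of $S$ are $\Pi$-sentences, and let $J=\{\sigma\in\mathcal A_\Pi(S)\mid S_\sigma\sqsubseteq S\}$. By ($*$), $J$ is non-empty and $K\oslash S=\bigcap_{\sigma\in J}K\oslash S_\sigma$.

Every $X\in K\perp S$ has $v(X)\supseteq{\downarrow}S$. The inclusion is proper if $X\in\mathrm{Box}(\sigma)$ with $\sigma\notin J$. If $\sigma\in J$, then ${\downarrow}S_\sigma={\downarrow}S$, so by Step 3 equality holds for some $X\in\mathrm{Box}(\sigma)$. Therefore
$$\min(\preccurlyeq,K\perp S)=\{X\in K\perp S\mid v(X)={\downarrow}S\},\tag{5}$$
and this set meets exactly the boxes indexed by $J$. By Lemma 1(c), $B$ belongs to all its members iff $B\in K\oslash S_\sigma$ for all $\sigma\in J$, that is, iff $B\in K\oslash S$. Since $B\in K$ was arbitrary, $K\oslash S=\bigcap\min(\preccurlyeq,K\perp S)$.

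*Step 5: the maximising case.* Let $\varnothing\neq F\subsetneq G$ and $K_F\in K\perp S$. Choose $\Pi$ such that $S$ is a $\Pi$-package and the worlds in $G$ lie in distinct members of $V_\Pi$. Let $\sigma\subsetneq\tau$ be the sets of cells met by $F$ and $G$. Then $\mathrm{Box}(\sigma)\subseteq K\perp S$, so $S\sqsubseteq S_\sigma$. For every refinement $\Pi'$ of $\Pi$, each member of $\mathcal A_{\Pi'}(S_\tau)$ properly includes a member of $\mathcal A_{\Pi'}(S_\sigma)$. By the additional hypothesis, $S_\sigma\sqsubset S_\tau$. Moreover, $S_\tau\in v(K_G)$.

So every member of $v(K_F)$ lies strictly below some member of $v(K_G)$. It follows that $v(K_F)\subseteq v(K_G)$, with equality only if this segment has no greatest member. For each segment without a greatest member, refine $\preccurlyeq$ by ordering the remainders $K_F$ that have this value according to $|F|$, with smaller sets first. The resulting TPO is maximising, and the sets in (5) are unaffected. ∎

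We can now prove the theorem. From construction to postulates: use Fuhrmann & Hansson's theorem and Lemma 2.

From postulates to construction: $\oslash$ is a partial meet operator, and it satisfies (RF) by Proposition 2(a). For each $\Pi$, apply Lemma 4(c) and (b) to $(S_\sigma)_{\sigma\in\Sigma_\Pi}$. A proper $\Pi$-package $S$ has the same remainders as the conjunction of the $S_\sigma$ with $\sigma\in\mathcal A_\Pi(S)$, so we obtain (4). Lemma 5 completes the proof. ∎

### Proof of Theorem 2

Soundness again follows from Fuhrmann & Hansson's theorem and Lemma 2. For the converse, $\oslash$ is a partial meet operator that satisfies (RF). Fix $\Pi$, and set $\sigma\preccurlyeq_\Pi\tau$ iff $\sigma=\tau$ or $S_\sigma\lhd S_\tau$. This relation agrees with $\to$ on incomparable pairs. If $\sigma\subsetneq\tau$, then $k(\sigma,\tau)=k(\sigma)\neq k(\tau)$ by Lemma 1(b) and (c), and so $\sigma\prec_\Pi\tau$. Together with Lemma 4(a), this shows that $\preccurlyeq_\Pi$ is complete.

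For transitivity, let $\sigma\preccurlyeq_\Pi\tau\preccurlyeq_\Pi\upsilon$, where we may take the three sets to be distinct. By (R8$^+$), $k(\sigma,\upsilon)\subseteq k(\sigma)$. If $\sigma\preccurlyeq_\Pi\upsilon$ failed, we would have $k(\upsilon)=k(\sigma,\upsilon)\subseteq k(\sigma)$. Lemma 1(c) would then give $\sigma\subsetneq\upsilon$ and hence $\sigma\prec_\Pi\upsilon$, a contradiction.

So $\preccurlyeq_\Pi$ is a TPO. Lemma 4(b) yields (4), and the second part of Lemma 5 applies. ∎

### Proof of Theorem 3

Regarding (a): Each instance of (Inc), (Suc), (Uni), (Rel) and (RF) involves at most three outcomes. So $\oslash$ is a partial meet operator that satisfies (RF). By Lemmas 3, 4(b) and 5, it suffices to verify (3) for each family $(S_\sigma)_{\sigma\in\Sigma_\Pi}$.

Let $\sigma$ and $\tau$ be incomparable, with $[\![C]\!]\in\sigma\setminus\tau$. For any partial meet operator, $\neg C\in k(\tau)\setminus k(\sigma)$. Given (RF), we therefore have $\sigma\to\tau$ iff $\neg C\notin k(\sigma,\tau)$. So each arrow is determined by a single outcome. An instance of (3) concerns at most four arrows. Some transitively relational operator agrees with $\oslash$ on the corresponding outcomes, and it satisfies that instance by Lemmas 2 and 4(a). Hence so does $\oslash$.

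Regarding (b): Take distinct $a,b,c\in V$ and, with indices modulo 4, let
$$X_0=K_{\{a\}},\qquad X_1=K_{\{b\}},\qquad X_2=K_{\{a,c\}},\qquad X_3=K_{\{b,c\}}.$$
Since $X_i$ and $X_{i+2}$ are nested, a remainder set contains at most two of these, and if two, then consecutive ones. Define $\gamma$ as follows. From a set containing $X_i$ and $X_{i+1}$, select $X_i$. From a set containing just one of the four, select that one. From any other set, select everything.

Suppose that a collection of remainder sets has no member containing both $X_j$ and $X_{j+1}$. On this collection, $\gamma$ agrees with the TPO in which
$$X_{j+1}\prec X_{j+2}\prec X_{j+3}\prec X_j$$
and all other remainders are tied above $X_j$. Such a $j$ exists for any three remainder sets, so the operator is 3-locally transitively relational. Such a $j$ also exists for the remainder sets that figure in an instance of (R7), or of (R8) with $n\leq3$, since these all lie within a single antichain. So these instances hold, by Lemma 2.

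Assume for contradiction that a transitive relation $\preccurlyeq$ generates the operator. By Lemma 1, applied to a partition that places $a,b,c$ in distinct members of $V_\Pi$, there are packages $T_i$ with $X_i,X_{i+1}\in K\perp T_i$. Since $K\oslash T_i=X_i$, the only best member of $K\perp T_i$ is $X_i$. Thus $X_1\preccurlyeq X_2\preccurlyeq X_3\preccurlyeq X_0$, and so $X_1$ is also a best member of $K\perp T_0$. Contradiction. ∎

### Proof of Theorem 4

For any remainder $X$, the set $S_X=L\setminus X$ is now a package, and $K\perp S_X=\{X\}$. For non-nested $X$ and $Y$, we have $K\perp(S_X\wedge S_Y)=\{X,Y\}$.

Regarding (a), from construction to postulates: Given Fuhrmann & Hansson's theorem and Lemma 2, only the two new principles remain. In the notation of that lemma, let $J$ be the set of $i$ such that $b(S)$ meets $K\perp S_i$. By transitivity, $b(S)=\bigcup_{i\in J}b(S_i)$, which gives (RF$^\infty$). Any $X\in b(S)$ is a witness for (Lim).

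From postulates to construction: $\oslash$ is a partial meet operator, and (RF$^\infty$) entails (RF). The packages $S_X$, indexed by the remainders under inclusion, form a test family with $k(X)=X$. By Lemma 4, there is a TPO $\preccurlyeq$ on the remainders such that $k(X,Y)=\bigcap\min(\preccurlyeq,\{X,Y\})$ whenever $X$ and $Y$ are equal or non-nested.

Fix $S$, and let $M=\min(\preccurlyeq,K\perp S)$. The witness $X_0$ provided by (Lim) satisfies $k(X_0,Y)\subseteq X_0$, and hence $X_0\preccurlyeq Y$, for all $Y\in K\perp S$. So $M$ is non-empty.

Now take any $X\in M$. The set $K\perp S$ is the union of the remainder sets $\{X,Y\}$, for $Y\in K\perp S$. For each of these, $\bigcap M\subseteq k(X,Y)\subseteq X$. By (RF$^\infty$), $\bigcap M\subseteq K\oslash S\subseteq X$. Since $X\in M$ was arbitrary, $K\oslash S=\bigcap M$.

Regarding (b): $V$ is an infinite open subset of the Hausdorff space $W$, and so includes infinitely many pairwise disjoint non-empty sets $[\![C_0]\!],[\![C_1]\!],\dots$. Let $X_n=\mathrm{Cn}(\neg C_n)\subseteq K$. These sets are pairwise non-nested, and any two intersect in $\mathrm{Cn}(\varnothing)$.

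Define $\gamma$ as follows. If a remainder set contains infinitely many of the $X_n$, select all of these, so that the outcome is $\mathrm{Cn}(\varnothing)$. If it contains a finite non-zero number of them, select the one with the greatest index. Otherwise, select everything.

Given finitely many packages, let $N$ exceed every index that occurs in those of their remainder sets that are of the second kind. Consider the TPO that has all $X_n$ with $n\geq N$ tied at the bottom, followed in turn by $X_{N-1},\dots,X_0$, with all other remainders tied at the top. It generates an operator that agrees with ours on the given packages.

Finally, let $S=L\setminus\bigcup_nX_n$. Any deductively closed subset of $\bigcup_nX_n$ lies within a single $X_n$. For if it contains non-tautologies $A\in X_n$ and $B\in X_m$, then $A\wedge B\in X_j$ for some $j$, which forces $n=j=m$. So $K\perp S=\{X_0,X_1,\dots\}$. If the operator were transitively relational, then some $X_n$ would be best in this set, and hence also in $\{X_n,X_{n+1}\}$. But the outcome for the latter set is $X_{n+1}$, which is not included in $X_n$. ∎

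### Proof of Theorem 5

We identify each remainder $K_F$ with $F$. For a partial meet operator, $K\oslash S=K_f$, where $f$ is the union of the selected minimal transversals. For proper $S$, (Red) then says that $f$ is a union of sets $\min E$, with $E$ an edge of $S$. For other packages, (Red) is trivial. Since $L$ has finitely many atoms, every non-empty family of non-empty subsets of $V$ is the family of edges of some package.

*Equivalence of (ii) and (iii).* In the pattern excluded by (ii), either $r(x)=2$, in which case $b,x,y\in V_2$, or $x$ and $y$ share a rank $j\geq3$. Conversely, either violation of (iii) produces the pattern, with $a\in V_1$ and $b\in V_2$.

*From (i) to (ii), and uniqueness.* Let $\preccurlyeq$ generate an operator that satisfies (Red). Each non-empty $F\subseteq V$ is the sole remainder of some package, so $F\preccurlyeq F$. Let $h(D)$ be the greatest rank of a member of $D$. We claim that, for non-nested $F,G\subseteq V$,
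$$F\preccurlyeq G\quad\text{iff}\quad h(F\setminus G)\leq h(G\setminus F).\tag{6}$$

Consider a package whose edges are the sets $\{u\}$ with $u\in F\cap G$, and the sets $\{s,t\}$ with $s\in F\setminus G$ and $t\in G\setminus F$. Its minimal transversals are $F$ and $G$. So $F$ is selected iff $F\preccurlyeq G$, and likewise for $G$.

- Suppose that $h(F\setminus G)>h(G\setminus F)$. A world of greatest rank in $F\setminus G$ then lies in no set $\min E$. By (Red), $F$ is not selected, and so $G$ is. The opposite inequality is symmetric.
- Suppose that the two values are equal and, without loss of generality, that $F$ is selected. Let $s$ have greatest rank in $F\setminus G$. By (Red), $f$ includes a set $\min E$ that contains $s$. This set must be of the form $\{s,t\}$, with $t\in G\setminus F$. So $G$ is selected too.

This proves (6). Distinct members of a remainder set are non-nested, so (6) determines the operator.

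If $a,b,x,y$ formed the pattern in (ii), then (6) would give $\{b,y\}\preccurlyeq\{x\}\preccurlyeq\{a,y\}$ but not $\{b,y\}\preccurlyeq\{a,y\}$. This contradicts transitivity.

*From (iii) to (i).* Give weight $0$ to the worlds in $V_1$, and weight $3^{j-2}$ to those in $V_j$ for $j\geq2$. By (iii), each world outside $V_1$ is heavier than all worlds of lower rank in $V$ put together. Order the remainders by total weight, with lighter ones first. Since weights are non-negative, the least weight of a transversal is attained by a minimal one.

For a family $\mathcal E$ of edges, let $f(\mathcal E)$ be the union of its lightest minimal transversals. We show by induction on $|\mathcal E|$ that $f(\mathcal E)$ is a union of sets $\min E$, with $E\in\mathcal E$. For $\mathcal E=\varnothing$, it is the empty union.

Otherwise, let $j$ be greatest such that $\min E\subseteq V_j$ for some $E\in\mathcal E$. Then $V_1\cup\dots\cup V_j$ is a transversal, and so no lightest transversal contains a world of rank greater than $j$.

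*Case $j=1$.* The lightest minimal transversals are then the minimal transversals of $\mathcal D=\{\min E\mid E\in\mathcal E\}$. We show that their union is the union of the $\subseteq$-minimal members of $\mathcal D$. If $D$ is such a member and $x\in D$, then $(V_1\setminus D)\cup\{x\}$ is a transversal, and any minimal transversal within it contains $x$. Conversely, if $x$ lies in a minimal transversal $F$, then some member of $\mathcal D$ meets $F$ only in $x$. Any $\subseteq$-minimal member included in that one must contain $x$.

*Case $j\geq2$.* Among the edges $E$ with $\min E\subseteq V_j$, choose $E_0$ so that $|\min E_0|$ is least. We have:

> (†) Every lightest transversal meets $E_0$ in exactly one world, which lies in $\min E_0$. Furthermore, every $z\in\min E_0$ lies in some lightest transversal.

If $\min E_0$ is a singleton, this holds because the other members of $E_0$ have rank greater than $j$. If it is not, then by (iii) we have $j=2$ and $\min E_0=V_2$, and every edge that is disjoint from $V_1$ includes $V_2$. So $V_1\cup\{z\}$ is a transversal of weight $1$, for each $z\in V_2$. No transversal is lighter, and (†) follows.

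For $z\in\min E_0$, let $\mathcal E_z$ consist of the edges that do not contain $z$. By (†), the least weight of a transversal of $\mathcal E$ is the weight of $z$ plus the least weight of a transversal of $\mathcal E_z$. So, if $F$ is a lightest minimal transversal of $\mathcal E$ that contains $z$, then $F\setminus\{z\}$ is a lightest minimal transversal of $\mathcal E_z$.

Conversely, if $F'$ is a lightest minimal transversal of $\mathcal E_z$, then $F'\cup\{z\}$ is a lightest transversal of $\mathcal E$. It is also minimal, since the members of $F'$ are needed for $\mathcal E_z$ and, by (†), $z$ is needed for $E_0$. Hence
$$f(\mathcal E)=\min E_0\ \cup\bigcup_{z\in\min E_0}f(\mathcal E_z).$$
Each $\mathcal E_z$ omits $E_0$, so the inductive hypothesis applies. ∎

### Proof of Proposition 3

Give each $x\in V$ the weight $(|V|+1)^{r(x)}$, and order the remainders $K_F$ by the total weight of $F$, with lighter ones first. The weights are positive, so the resulting operator is maximising. For a single edge $E$, the lightest transversals are the singletons of members of $\min E$, so the operator extends $\div$.

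Let $F$ be a lightest minimal transversal for $S$, and suppose that some $t\in F$ lies in no set $\min E$, with $E$ an edge of $S$. Then every edge that contains $t$ also contains a world of lower rank. Replacing $t$ by all the worlds of lower rank in $V$ yields a strictly lighter transversal, and so a strictly lighter minimal one. This is impossible. Hence $F\subseteq\bigcup_E\min E$ for every selected $F$, which gives $\bigcap_{A\in S}K\div A\subseteq K\oslash S$. ∎
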